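# Hidden aliasing of variance components in a chain of randomizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which variance components can be separated when each randomization in a chain is based on a poset block structure. For two randomizations, we prove that if every crossed factor has at least five levels then components are aliased only because blocks of one tier are also blocks of the other. Five cannot be reduced, and neither orthogonality nor balance is needed. This gives explicit rules for the estimability of canonical and spectral components. The same conclusion holds for three randomizations when the numbers of levels are large, and fails for four however large they are. It holds for any number if the designs come from design keys over a large enough prime field.

## 1. Introduction

Bailey and Brien [3], building on Brien and Bailey [5], derive the variance matrix of an experiment whose randomizations form a chain. For poset block structures it is a linear combination of the relationship matrices of the generalized factors in the several tiers. The coefficients are the canonical components.

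With one randomization these matrices are linearly independent. With more they need not be, and then some components cannot be estimated. Sections 8.2.1 and 11.3 of [3] identify the simplest cause, a generalized factor shared by two tiers, and remark that canonical components seem to be estimable more often than spectral ones. Other dependences are left to be found design by design. We ask what they can be.

Bailey, Ferreira, Ferreira and Nunes [4] study estimability when all the matrices commute, which those from different tiers need not do. Anagnostopoulou-Merkouri, Bailey and Cameron [1] use Latin squares to show that different orthogonal block structures can have the same association scheme. The closest combinatorial work concerns the merging of associate classes for $d$ crossed factors with $m$ levels each. Muzychuk [8] treats the Hamming scheme. Eberhard and Muzychuk [7] classify the primitive mergings when $m$ is large in terms of $d$, and Eberhard [6] finds their automorphism groups. Those results do not cover general poset block structures, or dependences among three or more tiers. We know of no earlier general description of the aliasing in a chain.

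Section 2 distinguishes *classwise* dependences, which arise because tiers have blocks in common, from *hidden* ones. Section 3 proves the main result, (T.a): for two randomizations there is no hidden dependence if crossed factors have at least five levels. Section 4 derives the rules for estimability. The examples in Section 5 show that five is best possible, and that classwise aliasing is more general than the sharing of a factor. Section 6 deals with longer chains, in results (T.b)–(T.d).

## 2. Dependences among relationship matrices

### 2.1. The model for a chain of poset block structures

Let $\Omega$ be the set of $n$ observational units. By a *tier* we mean a finite set $K$ of factors, partially ordered by nesting, with a map from $\Omega$ onto the product of their sets of levels whose fibres all have the same size. This allows for equireplicate design functions. We do not count the treatments tier.

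Factor $j$ has $q_j\ge2$ levels, counted within the factors that nest it, and its level on unit $x$ is $x_j$. Write $k\preceq j$ if $k=j$ or $k$ is nested in $j$. Two factors are *crossed* if they are incomparable. Put
$$
D(x,y)=\{j:x_j\ne y_j\},\qquad {\downarrow}D=\{k:k\preceq j\text{ for some }j\in D\}.
$$

A subset $T$ of $K$ is *ancestral* if $k\in T$ and $k\preceq j$ imply $j\in T$. It defines a generalized factor $H$, whose *classes* are the sets of units with given levels of the factors in $T$. The relationship matrix $\mathbf S_H$, also written $\mathbf S_T$, has $(x,y)$-entry $1$ if $D(x,y)\cap T=\emptyset$ and $0$ otherwise. Let $k_H$ be the size of the classes, and write $F\le H$ if $F$ is equal or marginal to $H$. The following are standard [12].

**(B.a)** The relationship matrices of a tier form a basis of the space $\mathcal A$ of matrices whose $(x,y)$-entry depends only on ${\downarrow}D(x,y)$. Such a matrix is determined by any one of its rows. Distinct generalized factors of a tier have no class in common.

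**(B.b)** The space $\mathcal A$ has a basis of mutually orthogonal symmetric idempotents $\mathbf P_H$, with $k_H^{-1}\mathbf S_H=\sum_{F\le H}\mathbf P_F$. In particular, it is closed under multiplication.

For $p$ randomizations, let tier $i$ have space $\mathcal A_i$ and set $\mathcal H_i$ of generalized factors. The randomization-based variance matrix in [3] is
$$
\mathbf V=\sum_{i=1}^p\ \sum_{H\in\mathcal H_i}\phi_H\mathbf S_H, \tag{1}
$$
where each inner sum is positive semidefinite. A partition that occurs in two tiers has a separate component in each.

### 2.2. Classwise and hidden dependences

A *dependence* is a family of coefficients $a_H$, one for each term in (1), such that $\sum a_H\mathbf S_H=\mathbf 0$. A linear function of the components is *identifiable* if it is determined by $\mathbf V$. Since the parameter set has nonempty interior, this happens precisely when the function vanishes on every dependence.

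For a subset $B$ of $\Omega$, let $\mathbf 1_B$ be its indicator vector, and let $a(B)$ be the sum of the $a_H$ over those $H$ that have $B$ as a class. Then
$$
\sum_H a_H\mathbf S_H=\sum_B a(B)\,\mathbf 1_B\mathbf 1_B'. \tag{2}
$$
Thus any coefficients with $a(B)=0$ for all $B$ form a dependence. We call these dependences *classwise*, and all others *hidden*.

## 3. An experiment with two randomizations

The condition that we need is:
$$
\text{every factor crossed with another in its tier has at least five levels.} \tag{3}
$$
It puts no restriction on a factor that is comparable with all the others, on the number of factors, or on the design linking the tiers.

**(T.a)** *If $p=2$ and Condition (3) holds, then every dependence is classwise.*

The proof occupies this section. We define a distance between units using only the matrices common to the two tiers, and then recover the relevant classes from that distance.

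### 3.1. The common algebra and the reduced tiers

Dependences correspond to the matrices in $\mathcal C=\mathcal A_1\cap\mathcal A_2$: expand such a matrix in each tier and subtract. Let the *colour* $c(x,y)$ be the list of $(x,y)$-entries of the matrices in a basis of $\mathcal C$. Put
$$
d(x,y)=n^{-1}\left|\{z\in\Omega:c(x,z)\ne c(y,z)\}\right|.
$$
Counting the points that distinguish a pair is a device of Babai [2].

If $\mathbf A\in\mathcal C$ then $\mathbf A^2\in\mathcal C$. Moreover, the squared Euclidean distance between rows $x$ and $y$ of $\mathbf A$ is $2\mathbf A^2(x,x)-2\mathbf A^2(x,y)$. Hence
$$
c(x,y)=c(x,x)\quad\text{implies}\quad d(x,y)=0. \tag{4}
$$

Now fix one tier, and write $c(x,y)=\gamma(D(x,y))$. Call $k$ *idle* if $\gamma(D\cup\{k\})=\gamma(D)$ for all $D$. Write $k\sqsubseteq j$ if this equality holds for all $D$ containing $j$. The relation $\sqsubseteq$ extends $\preceq$. It is transitive, because if $k\sqsubseteq j\sqsubseteq i$ and $i\in D$ then
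$$
\gamma(D\cup\{k\})=\gamma(D\cup\{j,k\})=\gamma(D\cup\{j\})=\gamma(D).
$$
The same calculation shows that if $k\sqsubseteq j$ and $j$ is idle then so is $k$.

Form the *reduced tier* as follows. Delete the idle factors. Merge each equivalence class of $\sqsubseteq$ into a single factor, whose levels are the combinations of the old levels. Order the new factors by $\sqsubseteq$.

The union of an ancestral set of new factors is ancestral in the original tier, so every reduced generalized factor is an original one. The colour depends only on ${\downarrow}D$ in the reduced tier. By (B.a), therefore, the expansion of a matrix in $\mathcal C$ involves only reduced generalized factors. If two new factors are crossed then so were their constituents, so Condition (3) is inherited.

For the rest of Section 3, we replace both tiers by their reductions. Thus no factor is idle, and
$$
k\preceq j\quad\text{if and only if}\quad\gamma(D\cup\{k\})=\gamma(D)\text{ for all }D\ni j. \tag{5}
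$$

### 3.2. An inequality for the distance

Continue with one tier. By symmetry among the levels, $d(x,y)$ is a function $\delta(D)$ of $D=D(x,y)$. Put $\delta_j=\delta(\{j\})$.

Suppose that $j\in D$, and write $q=q_j$. Choose $z$ uniformly from $\Omega$, so that its levels are independent and uniform. Let
$$
U=D(x,z)\setminus\{j\},\qquad U'=D(y,z)\setminus\{j\},
$$
and put
$$
\alpha=\gamma(U\cup\{j\}),\quad\beta=\gamma(U),\quad
\alpha'=\gamma(U'\cup\{j\}),\quad\beta'=\gamma(U').
$$
Square brackets denote indicators. The level $z_j$ may equal $x_j$, $y_j$ or neither, so
$$
\delta(D)=\mathrm E\left\{\Bigl(1-\frac2q\Bigr)[\alpha\ne\alpha']+\frac1q[\beta\ne\alpha']+\frac1q[\alpha\ne\beta']\right\}.
$$
In particular $\delta_j=(2/q)\Pr(\alpha\ne\beta)$, which is positive because $j$ is not idle. The sets $U$ and $U'$ have the same distribution, which does not depend on $D$. Therefore $\delta(D)-\delta_j=\mathrm E(g)$, where
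$$
g=\Bigl(1-\frac2q\Bigr)[\alpha\ne\alpha']
+\frac1q\bigl([\beta\ne\alpha']+[\alpha\ne\beta']-[\alpha\ne\beta]-[\alpha'\ne\beta']\bigr). \tag{6}
$$
If $\alpha=\alpha'$ then $g=0$. Otherwise $g\ge1-4/q$, and this is where five levels are needed. We consider three cases.

*First*, suppose that $j$ is the greatest element of $D$. Then $U$ and $U'$ differ only in factors nested in $j$. So $\alpha=\alpha'$ always, and $\delta(D)=\delta_j$.

*Secondly*, suppose that $j$ is maximal in $D$ but not greatest. Then $D'=D\setminus{\downarrow}\{j\}$ is nonempty and its members are crossed with $j$. They and $j$ all have at least five levels. Thus $\delta(D)>\delta_j$ unless $\alpha=\alpha'$ for every $z$.

Suppose that $\alpha=\alpha'$ for every $z$. Given any set $W$ of factors containing $j$, we can choose $z$ with $D(x,z)=W$ and with $z_k\ne y_k$ for all $k\in D'$. This gives $\gamma(W)=\gamma(W\cup D')$. Applying this to both $W$ and $W\cup\{k\}$, for $k\in D'$, gives $\gamma(W\cup\{k\})=\gamma(W)$. By (5), $k\preceq j$, which is a contradiction. Hence $\delta(D)>\delta_j$.

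*Thirdly*, suppose that $j\prec k$ and $D=\{j,k\}$. Then $\delta(D)=\delta_k$ by the first case. If $z_k$ is neither $x_k$ nor $y_k$ then $g=0$. The other two possibilities are symmetric, so take $z_k=x_k$. Then $U'=U\cup\{k\}$ and $\alpha'=\beta'$, and (6) becomes
$$
g=\Bigl(1-\frac1q\Bigr)[\alpha\ne\alpha']+\frac1q\bigl([\beta\ne\alpha']-[\alpha\ne\beta]\bigr)\ge0.
$$
Since $k\not\preceq j$, there is a choice of $U$ with $\alpha\ne\alpha'$. For this choice $g>0$, unless $q=2$ and $\beta=\alpha'$.

In that exceptional situation, $j$ is comparable with every factor, by (3). Also $\alpha\ne\beta$, so $U$ contains no factor above $j$. Hence all of $U$ is nested in $j$, so that $\alpha=\gamma(\{j\})$ and $\alpha'=\gamma(\{k\})$. The choice $U=\emptyset$ then also has $\alpha\ne\alpha'$. For this choice $\beta=\gamma(\emptyset)\ne\alpha'$, by (4) and $\delta_k>0$, and so $g>0$. Thus $\delta_k>\delta_j$ in every case.

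Together the three cases prove the following.

**(D.a)** Each $\delta_j$ is positive, and $\delta_j<\delta_k$ whenever $j\prec k$.

**(D.b)** If $D\ne\emptyset$ then $\delta(D)\ge\max_{j\in D}\delta_j$, with equality if and only if $D$ has a greatest element.

### 3.3. Recovering the classes

Call a notion *intrinsic* if it is defined from $d$ alone, and so is the same for both tiers. What follows is in the spirit of the recovery of the factors of a Cartesian product of graphs [11], with nesting allowed.

By (D.a) and (D.b), $d(x,y)=0$ exactly when $D(x,y)=\emptyset$. So the two reduced tiers have the same finest generalized factor, which we call $H^*$. We identify units in the same class of $H^*$.

Call $(x,y)$ an *edge with direction $j$* if $j$ is the greatest element of $D(x,y)$. Let $d^*(x,y)$ be the minimum, over all sequences of units leading from $x$ to $y$, of the largest distance between consecutive terms. For $x\ne y$,
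$$
d^*(x,y)=\max_{j\in D(x,y)}\delta_j .
$$
Indeed, each $j$ in $D(x,y)$ must change at some step, and (D.b) applies to that step. Changing one factor at a time attains the bound. By (D.b) again, $(x,y)$ is an edge if and only if $0<d(x,y)=d^*(x,y)$. Hence being an edge is intrinsic.

Next, let $(x,y)$ and $(x,y')$ be edges with directions $j$ and $j'$. We claim that $j'\preceq j$ if and only if both of the following hold:

1. $d(x,y')\le d(x,y)$;
2. either $(y,y')$ is an edge or $d^*(y,y')<d(x,y)$.

If $j'\preceq j$ then the first holds by (D.a). Also $D(y,y')\subseteq{\downarrow}\{j\}$, so the second holds whether or not this set contains $j$. Conversely, suppose that the first holds but $j'\not\preceq j$. Then $j$ and $j'$ are crossed, by (D.a), and both are maximal in $D(y,y')$. So $(y,y')$ is not an edge and $d^*(y,y')=\delta_j$, and the second fails.

Every direction occurs at $x$, so the claim gives the following.

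**(D.c)** For each unit $x$ there is an order isomorphism $\sigma_x$ from the first reduced set of factors to the second. An edge at $x$ with direction $j$ in the first tier has direction $\sigma_x(j)$ in the second.

Finally, give an edge weight $n^s$ if its value of $d$ is the $s$th smallest positive value. These weights are intrinsic. If $w_j$ is the weight for direction $j$, then $j\prec k$ implies $nw_j\le w_k$. Note that there are fewer than $n$ factors.

Let $M(x,y)$ be the set of maximal elements of $D(x,y)$. For any ordering of $M(x,y)$ there is a path from $x$ to $y$ whose edges have those directions in that order: at the step for $j$, give all factors in ${\downarrow}\{j\}$ their levels on $y$. This path has weight $\sum_{j\in M(x,y)}w_j$.

In an arbitrary path of edges from $x$ to $y$, charge each $j$ in $M(x,y)$ to an edge on which its level changes. The direction $k$ of that edge satisfies $j\preceq k$. If an edge is charged with its own direction then it is charged with nothing else, because $M(x,y)$ is an antichain. Otherwise the weights charged to it total less than $w_k$. So the lightest paths are precisely those whose directions are the members of $M(x,y)$, once each.

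It follows that $M(x,y)$ is the set of directions of the first edges of lightest paths from $x$ to $y$. By (D.c), $\sigma_x$ carries $M(x,y)$ for the first tier to $M(x,y)$ for the second. For ancestral $T$, the class containing $x$ is $\{y:M(x,y)\cap T=\emptyset\}$. Hence:

**(D.d)** The class of $T$ containing $x$ in the first tier equals the class of $\sigma_x(T)$ containing $x$ in the second.

Let a matrix in $\mathcal C$ have expansions $\sum a_T\mathbf S_T$ and $\sum b_T\mathbf S_T$ in the two tiers. Comparing row $x$, and using (B.a) and (D.d), gives $a_T=b_{\sigma_x(T)}$ for all $x$ and $T$. So a class of a reduced generalized factor has the same coefficient in both tiers. Every other subset has coefficient zero in both. This proves (T.a).

One consequence concerns a single randomization. Among structures satisfying (3), a variance matrix determines its nonzero canonical components and the classes to which they belong.

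## 4. Estimability with two randomizations

### 4.1. Canonical components

Form the *class graph* on the generalized factors of the two tiers by joining two of them when they have a class in common. Call a vertex *exposed* if one of its classes is not a class of anything in the other tier. Call a connected component *closed* if it has no exposed vertex.

Coefficients form a classwise dependence precisely when they vanish on exposed vertices and sum to zero on each joined pair. Under Condition (3), result (T.a) therefore gives the following.

**(E.a)** The dependences have a basis with one member for each closed component. It equates the sum of that component's relationship matrices from one tier to the sum of those from the other.

**(E.b)** A canonical component is identifiable if and only if its generalized factor is not in a closed component.

All members of a connected component have the same number of levels. Suppose that no two generalized factors in one of the tiers have the same number of levels, as happens when that tier has no crossing. Then a closed component has one vertex $H$ in that tier, and every class of a neighbour of $H$ is a class of $H$. In this case, a canonical component is identifiable unless its generalized factor is shared.

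### 4.2. Spectral components and their constraints

As in [3], write
$$
\mathbf V=\sum_{\mathbf P\in\mathcal P}\xi_{\mathbf P}\mathbf P+r\sum_{\mathbf Q\in\mathcal Q}\eta_{\mathbf Q}\mathbf Q. \tag{7}
$$
Here $\mathcal P$ and $\mathcal Q$ are the sets of idempotents of the two tiers, with sums $\mathbf I$ and $\mathbf I_{\mathcal Q}$, and $r$ is the replication of the second tier.

Form the *stratum graph* by joining $\mathbf P$ to $\mathbf Q$ when $\mathbf{PQ}\ne\mathbf0$. Call $\mathbf P$ exposed if $\mathbf P\mathbf I_{\mathcal Q}\ne\mathbf P$, and define closed components as before. If $\sum a_{\mathbf P}\mathbf P=\sum b_{\mathbf Q}\mathbf Q$ then
$$
(a_{\mathbf P}-b_{\mathbf Q})\mathbf{PQ}=\mathbf0
\quad\text{and}\quad
a_{\mathbf P}\mathbf P(\mathbf I-\mathbf I_{\mathcal Q})=\mathbf0.
$$
So the coefficients are constant on each connected component, and zero on those that are not closed. Conversely, let $\mathbf E_1$ and $\mathbf E_2$ be the sums of the idempotents from the two tiers in a closed component. Then $\mathbf E_1=\mathbf E_1\mathbf I_{\mathcal Q}=\mathbf E_1\mathbf E_2=\mathbf E_2$. Thus these sums form a basis of $\mathcal C$.

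The only freedom in (7) is therefore to add a constant to the $\xi_{\mathbf P}$ in a closed component and subtract it from the $r\eta_{\mathbf Q}$ there. This elementary argument does not use Condition (3), and gives the following.

**(E.c)** A matrix (7) with real coefficients has a representation with nonnegative coefficients if and only if two conditions hold. The coefficients outside the closed components are nonnegative, and $\xi_{\mathbf P}+r\eta_{\mathbf Q}\ge0$ whenever $\mathbf P$ and $\mathbf Q$ are in the same closed component, whether or not they are joined.

Now assume (3). Section 3 shows that $H^*$ is shared, and that matrices in $\mathcal C$ involve only generalized factors $H\le H^*$. So $H^*$ is the finest shared generalized factor. Moreover, $k_{H^*}^{-1}\mathbf S_{H^*}$ is the identity element of $\mathcal C$, and so is the sum of the basis just found. By (B.b), we obtain the following.

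**(E.d)** In either tier, the spectral component for $H$ is identifiable if and only if $H\not\le H^*$. Whenever it is identifiable, so is the canonical component for $H$.

This confirms the remark in [3] under Condition (3). Example 3 shows that the implication can fail otherwise.

### 4.3. The effect of treatments

Let $\mathbf I_{\mathcal R}$ project onto the treatment space, which contains the constant vectors and lies in the image of $\mathbf I_{\mathcal Q}$. Put $\mathbf N=\mathbf I-\mathbf I_{\mathcal R}$. Call a linear function of the components *estimable* if some quadratic form in $\mathbf{NY}$ is unbiased for it, where $\mathbf Y$ is the vector of responses. Equivalently, the function is determined by $\mathbf{NVN}$.

Suppose that $\mathcal Q$, refined by pseudosources if necessary, is structure balanced in relation to $\mathcal P$. This means that $\mathbf I_{\mathcal Q}\mathbf{PQ}=\lambda_{\mathbf{PQ}}\mathbf Q$ for scalars $\lambda_{\mathbf{PQ}}$. Suppose also that the image of each $\mathbf Q$ other than the mean contains a nonzero vector orthogonal to treatments.

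**(E.e)** Under these assumptions, a linear function that does not involve the components for the mean is estimable if and only if it is identifiable.

To prove this, let $\mathbf A=\sum a_{\mathbf P}\mathbf P+\sum b_{\mathbf Q}\mathbf Q$ satisfy $\mathbf{NAN}=\mathbf0$. It is enough to show that $\mathbf A$ is a multiple of the all-$1$ matrix $\mathbf J$. For a unit vector $\mathbf v$ in the image of $\mathbf Q$,
$$
\mathbf{APv}=a_{\mathbf P}\mathbf{Pv}+b_{\mathbf Q}\lambda_{\mathbf{PQ}}\mathbf v.
$$
The length of this vector does not depend on $\mathbf v$, since $\mathbf v'\mathbf{Pv}=\lambda_{\mathbf{PQ}}$. If $\mathbf v$ is orthogonal to treatments then so are $\mathbf{Pv}$ and $\mathbf{APv}$, because $\mathbf I_{\mathcal R}\mathbf{Pv}=\lambda_{\mathbf{PQ}}\mathbf I_{\mathcal R}\mathbf v$. Then $\mathbf{APv}=\mathbf{NANPv}=\mathbf0$. Hence $\mathbf{APQ}=\mathbf0$ for every $\mathbf Q$ other than the mean.

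Likewise, if $\mathbf{Pu}=\mathbf u$ and $\mathbf I_{\mathcal Q}\mathbf u=\mathbf0$ then $\mathbf{Au}=a_{\mathbf P}\mathbf u=\mathbf{NANu}=\mathbf0$. These vectors and the images of those $\mathbf{PQ}$ span all contrasts. Since $\mathbf A$ is symmetric, it is a multiple of $\mathbf J$.

## 5. Examples

The first two examples satisfy Condition (3). The next two show what happens with two, three or four levels.

**Example 1 (Cotton fibres).** In this example from [3], one tier has 15 Tests within each of 2 Operatives. The other has 2 Fibres within each of 5 Plots within each of 3 Blocks. Only the mean and the partition into single units are shared. Section 4 shows that no spectral component is identifiable, but that the canonical components for Operatives, Blocks and Plots are. This agrees with [3].

Apart from the mean, the stratum graph is connected, so (E.c) gives six inequalities. Two of them concern sums that do not occur in the analysis of variance. One is
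$$
\xi_{\rm O}+\eta_{\rm B}
=(\xi_{\rm O}+\eta_{\rm BPF})-(\xi_{\rm OT}+\eta_{\rm BPF})+(\xi_{\rm OT}+\eta_{\rm B})\ge0,
$$
and the other has $\eta_{\rm BP}$ in place of $\eta_{\rm B}$. A fitted matrix can therefore be positive definite and yet be incompatible with the randomization-based model.

**Example 2 (Transposed squares).** A field phase uses two Squares, each with 5 Rows and 5 Columns. The produce of each square is analysed on one Day, in 5 Runs at 5 Times. On the first day, rows go to runs and columns to times. On the second day, rows go to times and columns to runs. Then
$$
\mathbf S_{\rm Runs}+\mathbf S_{\rm Times}=\mathbf S_{\rm Rows}+\mathbf S_{\rm Columns}.
$$
None of these four generalized factors is shared, but together they form a closed component. So none of their canonical components is identifiable, although $\phi_{\rm Runs}-\phi_{\rm Times}$ and $\phi_{\rm Rows}-\phi_{\rm Columns}$ are. Table 1 gives the expected mean squares.

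*Table 1. Skeleton analysis of variance for Example 2, omitting treatments*

| laboratory source | field source | d.f. | E.M.S. |
|---|---|---:|---|
| Mean | Mean | 1 | $\xi_0+\eta_0$ |
| Days | Squares | 1 | $\xi_{\rm D}+\eta_{\rm S}$ |
| Runs[D] | Rows in square 1 | 4 | $\xi_{\rm DR}+\eta_{\rm SR}$ |
| | Columns in square 2 | 4 | $\xi_{\rm DR}+\eta_{\rm SC}$ |
| Times[D] | Columns in square 1 | 4 | $\xi_{\rm DT}+\eta_{\rm SC}$ |
| | Rows in square 2 | 4 | $\xi_{\rm DT}+\eta_{\rm SR}$ |
| R#T[D] | R#C[S] | 32 | $\xi_{\rm DRT}+\eta_{\rm SRC}$ |

**Example 3 (Two or three levels).** The $q+1$ parallel classes $L$ of an affine plane of order $q$ satisfy the familiar identity
$$
\sum_L\mathbf S_L=q\mathbf I+\mathbf J, \tag{8}
$$
which underlies the example in [1]. For $q=3$, use two parallel classes as the rows and columns of each tier. For $q=2$, let the first tier be a $2\times2$ array and let the second have one factor, the diagonals. In both cases (8) is a hidden dependence. When $q=2$, the spectral component for Rows is identifiable but the canonical component is not.

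**Example 4 (Four levels).** Let $\Omega=\mathrm{GF}(4)^3$, and let $\omega$ be a primitive cube root of unity in $\mathrm{GF}(4)$. The first tier has crossed factors $x_0,x_1,x_2$. The second has crossed factors $u_i=\sum_j\omega^{ij}x_j$, for $i=0,1,2$.

This transformation is unitary, with squaring as conjugation, so $\sum u_i^3=\sum x_j^3$. Every nonzero element has cube $1$. Hence the number of nonzero coordinates of a vector has the same parity in both systems. The resulting merging of associate classes is known [8]. Here it gives
$$
\sum_j\mathbf S_{x_j}-2\sum_{j<k}\mathbf S_{x_j\wedge x_k}
=\sum_j\mathbf S_{u_j}-2\sum_{j<k}\mathbf S_{u_j\wedge u_k}.
$$
Indeed, the entry on either side is $0$, $1$, $0$ or $-3$ when the two units agree in $0$, $1$, $2$ or $3$ of the corresponding coordinates. No $u_i$ is a multiple of an $x_j$, so the dependence is hidden. Thus five cannot be replaced by four in Condition (3).

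## 6. Longer chains of randomizations

With more than two tiers, dependences no longer correspond to the matrices in one algebra, so the method of Section 3 does not apply. Nor is Condition (3) enough: take $q=2$ in (8), and put each parallel class in its own tier.

### 6.1. Three randomizations

Let $h_i$ be the largest number of generalized factors in $\mathcal H_i$ of which none is marginal to another. Put $h=h_1+h_2+h_3$. If there is no crossing then $h=3$.

**(T.b)** *If $p=3$ and every factor has more than $h^3$ levels, then every dependence is classwise.*

Suppose that there is a hidden dependence. Let $\mathcal F$ consist of the sets $B$ with $a(B)\ne0$, and assign each to one tier in which it is a class. By (2),
$$
\sum_{B\in\mathcal F:\ u,y\in B}a(B)=0\qquad\text{for all units }u,y. \tag{9}
$$
Let $B_1$ be a largest member of $\mathcal F$, of size $m$, and let $q$ be the smallest number of levels of a factor.

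We use two facts. First, distinct members of $\mathcal F$ in the same tier meet in at most $m/q$ units, because a nonempty intersection is a class properly contained in one of them. Secondly, any union of members of $\mathcal F$ through a given unit is the union of at most $h$ of them, namely the maximal ones in each tier.

Fix $u\in B_1$. By (9), $B_1$ is covered by the other members through $u$. So some $B_2\ne B_1$ has $|B_1\cap B_2|\ge m/h$. Since $|B_2|\le m$, there is a unit $x$ in $B_1\setminus B_2$.

By (9) again, $B_1\cap B_2$ is covered by the members through $x$ other than $B_1$. For one of these, say $B_3$, the set $Z=B_1\cap B_2\cap B_3$ has size at least $m/h^2$. The sets $B_1$, $B_2$ and $B_3$ are distinct, so by the first fact they belong to three different tiers.

Every other member of $\mathcal F$ shares a tier with one of these three, and so meets $Z$ in at most $m/q$ units. The other members through any given unit $u$ therefore cover at most $hm/q<|Z|$ units of $Z$. Hence there is some $y\in Z$ for which (9) involves no sets except $B_1$, $B_2$ and $B_3$.

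Taking $u=x$ gives $a(B_1)+a(B_3)=0$. Taking $u\in Z$ gives $a(B_1)+a(B_2)+a(B_3)=0$. Thus $a(B_2)=0$, a contradiction. This proves (T.b).

### 6.2. Four or more randomizations

**(T.c)** *For every $p\ge4$ there are chains with a hidden dependence in which each tier has three nested factors and all numbers of levels are arbitrarily large.*

It is enough to give an example with $p=4$, because further tiers can be added freely.

**Example 5 (Four nested phases).** Take $b\ge2$, $k\ge2$ and $s\ge1$. Let $\Omega$ be the disjoint union of sets $A_t$, $B_t$ and $C_t$, for $t$ modulo $b$. The sets $A_t$ and $B_t$ have size $s$, and $C_t$ is divided into $k-1$ pieces of size $2s$.

There is one tier for each pair $(i,j)$ in $\{0,1\}^2$. Its blocks are the sets $A_{t+i}\cup B_{t+j}\cup C_t$. Its sub-blocks are the sets $A_{t+i}\cup B_{t+j}$ and the pieces of the $C_t$. So each tier has $b$ blocks of $k$ sub-blocks of $2s$ units.

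Pairs in the same block but different sub-blocks are of three types: between $A_{t+i}$ and $C_t$, between $B_{t+j}$ and $C_t$, and within $C_t$. No type depends on both $i$ and $j$. Hence
$$
\sum_{i,j}(-1)^{i+j}\bigl(\mathbf S_{{\rm Blocks},\,ij}-\mathbf S_{\text{Sub-blocks},\,ij}\bigr)=\mathbf0.
$$
No block is a class in any other tier, so this dependence is hidden.

### 6.3. Chains constructed from design keys

Let $q$ be prime and let $\Omega=\mathrm{GF}(q)^m$. Say that a chain is *keyed* if each tier has a basis of linear forms such that the classes of each of its generalized factors are the level sets of some of those forms. The design keys of Patterson and Bailey [10] produce such chains.

**(T.d)** *For every $p$ there is a number $q_0(p)$, independent of $m$, with the following property. In a keyed chain of $p$ randomizations with $q>q_0(p)$, the relationship matrices of distinct partitions are linearly independent. So a canonical component is identifiable if and only if its generalized factor occurs in just one tier.*

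We use Theorem 1.3 of Nagy, Pach and Tomon [9], a form of the Alon–Jaeger–Tarsi conjecture for several matrices. For each $k\ge2$ it gives a bound, depending only on $k$, with the following property. If $q$ is a prime above that bound and $M_1,\dots,M_k$ are invertible matrices of the same size over $\mathrm{GF}(q)$, then there is a vector $v$ such that no $M_iv$ has a zero coordinate. Let $q_0(p)$ be this bound for $k=2p$.

Each generalized factor is the partition into cosets of a subspace $U$. A dependence among distinct partitions gives $\sum a_U\mathbf1_U=\mathbf0$. Suppose that some coefficient is nonzero, and let $W$ have the largest dimension $e$ subject to $a_W\ne0$. Clearly $e>0$.

In each tier, choose $e$ of the forms whose restrictions are a basis of the dual of $W$. If a further form of that tier is nonzero on $W$, choose one and extend its restriction to a second basis. This gives at most $2p$ bases, so there is a vector $v$ in $W$ at which all the chosen forms are nonzero.

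Suppose that $v\in U$ and $a_U\ne0$. Since $\dim U\le e$, at most $e$ of the forms in a tier containing $U$ are nonzero at $v$. So no further form was chosen in that tier. Its forms that vanish at $v$ are then exactly those that vanish on $W$. Thus $U\supseteq W$, and so $U=W$. Evaluating the dependence at $v$ gives $a_W=0$, a contradiction. This proves (T.d).

The bound must grow with $p$. If $q+1\le2p$ then the parallel classes in (8) can be placed at most two to a tier.

## 7. Discussion

For two randomizations satisfying Condition (3), all aliasing among the variance components can be found by comparing the blocks of the two tiers. The class graph says which canonical components are affected, and the finest shared generalized factor says which spectral components are. To obtain linearly independent matrices for mixed-model software, one drops a single term from each closed component of the class graph. Result (E.c) then decides whether the fitted matrix is compatible with the randomization-based model. These results concern whether components can be separated, and say nothing about the precision with which that can be done.

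In general, large numbers of levels exclude hidden aliasing if and only if there are at most three randomizations. Three matters remain open. We do not know whether $h^3$ in (T.b) can be replaced by an absolute constant. We have not classified the hidden dependences for two tiers with small crossed factors. Finally, the best value of $q_0(p)$ is unknown for $p\ge3$. For $p=2$, result (T.a) and Example 3 show that the exceptional primes are exactly $2$ and $3$.
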